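# How Long a Prompt Does Optimal Filtering of Unknown Nonlinear Systems Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balim, Du, Oymak and Ozay found that a transformer has more trouble learning the optimal filter when the dynamics overshoot, and suggested longer prompts as a remedy. We determine how long the prompt must be for their class of incrementally stable systems with Lipschitz output maps and Gaussian noise. Fix the noise levels, the Lipschitz constant, the output dimension $m$ and the decay rate $\rho$, and let the overshoot constant $C$ grow. Under a clipped Euclidean loss, the worst-case prompt length needed to come within a small constant of the optimal filter is

$$\exp\Big(\big(\tfrac32+o(1)\big)\,\frac{m\log^2C}{\log(1/\rho)}\Big).$$

This holds for any number of training systems and every state dimension between a constant times $\log^3C$ and $e^C$. The lower bound uses known upper-triangular linear dynamics and an unknown nonlinear sensor. The upper bound holds for every bounded continuous loss and needs neither observability nor filter stability. It is attained by a mixture predictor that is not computationally efficient.

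**Index Terms:** Filtering, in-context learning, minimax lower bounds.

## I. Introduction

A meta-output-predictor [1] is a transformer trained on length-$T$ output trajectories of $M$ source systems. It is then prompted with the past outputs of an unseen system. The guarantee in [1, Theorem 1] is an excess risk of order $1/\sqrt{MT}$ against the best transformer in a given class. It assumes that perturbations of the state decay like $C\rho^t$, and its prefactor is linear in $L_\rho=C/(1-\rho)$.

The linear experiments in [1] use a stronger benchmark, the optimal filter of the target system. They show a larger gap for upper-triangular dynamics, whose matrix powers overshoot before decaying. This raises two questions. Can a guarantee polynomial in $L_\rho$ hold against the optimal filter? If not, how long a prompt does overshoot require?

**Contributions:** We answer both questions for the nonlinear model of [1], with $m$, $\rho$, the sensor's Lipschitz constant and known positive noise levels held fixed. Put

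$$\Phi=\frac{3m\log^2C}{2\log(1/\rho)}.$$

As $C\to\infty$, we construct systems of state dimension $n=O(\log^3C)$ on which every learner has constant excess clipped loss until $T=e^{(1-o(1))\Phi}$, however large $M$ is. Even when all source systems equal the target, $(M+1)T$ must be this large. Conversely, for every bounded continuous loss, one predictor reaches any fixed accuracy on the whole class at $T=e^{(1+o(1))\Phi}\log(2n)$, without training data. The exponent therefore counts outputs rather than states, and the constant $3/2$ is exact.

**Related Work:** The analysis in [1] builds on the in-context generalization bounds of [2]. For linear systems, the Kalman filter can be learned with polylogarithmic regret [3]. Lower bounds exponential in the dimension are known for parameter recovery [4], [5], which is a different task from prediction. Nonlinear prediction has been studied with observed states [6] and by comparison with linear observers [7].

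Two lines of work are closest to ours. The first concerns hidden Markov models. Han, Jiang and Wu [8] determine the minimax prediction risk for finitely many hidden states. Park and Tu [9], extending [10], bound the cost of a short context for a *known* continuous-state system and leave sample complexity open. The second is the work of Pan, Hutter and Bölcskei [11]. They show that exponentially fading Lipschitz maps of a scalar input have metric entropy $\exp(\Theta(\log^2(1/\epsilon)))$. Our input is hidden and $n$-dimensional. Covering the input-output maps would put $n$ in the exponent, and different maps may produce the same output law. To our knowledge, matching bounds for this setting are new.

The upper bound borrows soft covering [12], the error-event analysis of random trellis codes [13], and prediction by mixtures [14]. It also uses the Wasserstein continuity argument of Polyanskiy and Wu [15], combined with a score inequality of Jiang and Zhang [16].

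## II. Problem Setup

A system has the form

$$x_t=f(x_{t-1})+w_t,\qquad y_t=g(x_t)+v_t,\qquad x_0=0,$$

where $y_t\in\mathbb R^m$, $f(0)=0$, $g(0)=0$, and $g$ is $L_g$-Lipschitz. The noise vectors are independent standard Gaussians. Other known positive noise levels, common to all systems, reduce to this case by rescaling.

**Assumption 1 (Stability, as in [1]).** Two state trajectories driven by the same noise sequence satisfy $\|x_t-x'_t\|\le C\rho^t\|x_0-x'_0\|$ for all $t\ge0$ and all initial states. Here $C\ge1$ and $\rho\in(0,1)$.

Let $\mathfrak S(n,C)$ be the set of such systems with state dimension at most $n$. The target $\mathcal S_0$ and $M$ sources are drawn independently from a distribution $\mathcal D_{sys}$ on this set. A *learner* is any measurable rule that computes $\hat y_t$ from $y_{1:t-1}$ and the $M$ source trajectories of length $T$.

For a loss $\ell$, the optimal filter of $\mathcal S$ has risk $\ell_t^\star(\mathcal S)=\inf_\phi\mathbb E\,\ell(y_t,\phi(y_{1:t-1}))$. We study

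$$\mathrm{Risk}=\frac1T\sum_{t=1}^T\mathbb E\big[\ell(y_t,\hat y_t)-\ell^\star_t(\mathcal S_0)\big].$$

Every summand is nonnegative. The lower bounds use the clipped Euclidean loss

$$\ell_0(y,\hat y)=\frac{\|\mathrm{sat}(y)-\mathrm{sat}(\hat y)\|}{2\sqrt m}\in[0,1],$$

where $\mathrm{sat}$ clips each coordinate to $[-1,1]$. This loss is bounded and Lipschitz, as [1, Theorem 1] requires.

Write $K=\log C$ and $a=\log(1/\rho)$, so that $\Phi=3mK^2/(2a)$. The constants $c$, implied constants, and the meaning of "large" depend only on $m,\rho,L_g$ unless stated otherwise. We write $[N]=\{1,\dots,N\}$ and $\mathbf 1$ for the all-ones vector.

## III. Theoretical Guarantees

### A. Preliminaries

Let $W_2$ denote the quadratic Wasserstein distance. We use the following facts about an $L$-Lipschitz function $F$ of a standard Gaussian vector [17]. If $F$ is real-valued, then

$$\operatorname{Var}F\le L^2,\qquad \mathbb Ee^{F-\mathbb EF}\le e^{L^2/2}.\tag{1}$$

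If $F$ is vector-valued with law $P$, then every law $Q$ satisfies

$$W_2^2(Q,P)\le2L^2\,\mathrm{KL}(Q\|P).\tag{2}$$

This is Talagrand's inequality, applied to the Gaussian reweighted by $(dQ/dP)\circ F$.

Set $\kappa=\max(1,L_g)\,C$ and $\Lambda=\kappa^2/(1-\rho)^2$. Changing one noise term at a time in Assumption 1 gives

$$\|g(x_t)-g(x_t')\|\le\kappa\rho^t\|x_0-x_0'\|+\kappa\sum_{j=1}^t\rho^{t-j}\|w_j-w_j'\|.\tag{3}$$

The same bound holds for $\|x_t-x_t'\|$. By Young's convolution inequality, the noiseless output sequence is a $\sqrt\Lambda$-Lipschitz function of the noise sequence. Comparison with the zero trajectory bounds both $\mathbb E\|x_t\|$ and $\mathbb E\|g(x_t)\|$ by $\sqrt{\Lambda n}$.

### B. Performance Guarantees

**Theorem 1 (Lower bound).** *There is a constant $c$ such that the following holds for the loss $\ell_0$, all large $C$, and all $T\ge10K/a$. There is a finite family in $\mathfrak S(cK^3,C)$, whose members share the dynamics $f(x)=Ax$ with $A$ strictly upper triangular, such that:*

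*(a) If $T\le\exp(\Phi-cK^{3/2})$ and $\mathcal D_{sys}$ is uniform on the family, then every learner has $\mathrm{Risk}\ge1/300$, for every $M$.*

*(b) If $(M+1)T\le\exp(\Phi-cK^{3/2})$, then every learner has $\mathrm{Risk}\ge1/300$ for some $\mathcal D_{sys}$ concentrated on a single member.*

Part (a) applies even to a learner that knows $\mathcal D_{sys}$. In part (b), the optimal filter is also the Bayes predictor for $\mathcal D_{sys}$. Hence no bound of the form $\mathrm{poly}(L_\rho,n)/\sqrt{MT}$ holds against either benchmark.

**Theorem 2 (Upper bound).** *There is a constant $c$ such that the following holds. Let $\ell$ be continuous with values in $[0,1]$, let $C\ge e$, and let $\epsilon\in(0,1/2]$. If*

$$T\ge\log(2n)\,\exp\big(\Phi+cK\log(K/\epsilon)\big),\tag{4}$$

*then one predictor, which uses neither source data nor the value of $n$, has $\mathrm{Risk}\le\epsilon$ on every system in $\mathfrak S(n,C)$.*

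Let $T^\star(\epsilon)$ be the least horizon from which onward some learner has $\mathrm{Risk}\le\epsilon$ under $\ell_0$ for every $\mathcal D_{sys}$ on $\mathfrak S(n,C)$. The two theorems give the following.

**Corollary 1.** *Fix $\epsilon\in(0,1/300)$. As $C\to\infty$, uniformly over $M\ge0$ and $cK^3\le n\le e^C$,*

$$\log T^\star(\epsilon)=\frac{3m\log^2C}{2\log(1/\rho)}+O_\epsilon(\log^{3/2}C).$$

Both proofs follow the same count. The state remembers about $K/a$ steps of noise. During those steps, each output can reveal $mK$ nats about that noise, for a total of $mK^2/a$. The output $j$ steps later can still reveal $m(K-aj)$ nats about it, which adds $mK^2/(2a)$. The sensor can apply an unknown function to all of this information, including the third that has not yet appeared in the outputs.

### C. Proof of the Upper Bound

The first lemma converts Wasserstein approximation into relative entropy at a cost only logarithmic in $\Lambda$.

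**Lemma 1.** *Let $P,Q$ be laws on $\mathbb R^d$ with finite second moments, each a convolution with $\mathcal N(0,I_d)$. Suppose each coordinate has variance at most $1+\Lambda$ under $P$. With $W=W_2(P,Q)$,*

$$\mathrm{KL}(P\|Q)\le2W\sqrt{d(1+\log(1+\Lambda))}+2W^2.$$

*Proof.* Write $P$ as the law of $y=s+v$ with $v$ standard Gaussian. Define $\Psi_P\ge0$ by writing its density as $(2\pi)^{-d/2}e^{-\Psi_P^2/2}$. Then $\nabla(\Psi_P^2/2)=\mathbb E[v\mid y]$, and Jensen's inequality gives

$$e^{\|\mathbb E[v\mid y]\|^2/2}\le\mathbb E\big[e^{\|v\|^2/2}\mid y\big]=e^{\Psi_P^2(y)/2}.$$

Thus $\|\nabla\Psi_P^2\|\le2\Psi_P$, so $\Psi_P$ is 1-Lipschitz. The same holds for $\Psi_Q$. Using $\mathrm{KL}(Q\|P)\ge0$ in the middle step,

$$\|\Psi_Q\|_{L^2(P)}\le\|\Psi_Q\|_{L^2(Q)}+W\le\|\Psi_P\|_{L^2(Q)}+W\le\|\Psi_P\|_{L^2(P)}+2W.$$

Now $\mathrm{KL}(P\|Q)=\frac12\mathbb E_P[\Psi_Q^2-\Psi_P^2]$. The Gaussian maximum-entropy bound gives $\mathbb E_P\Psi_P^2\le d(1+\log(1+\Lambda))$, and the claim follows. ∎

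Next we replace the $n$-dimensional noise by a finite alphabet. Given integers $J,N,k,h$, a *table* $z$ assigns a vector $z_t(i)\in\mathbb R^m$ to every $t\in[J]$ and $i\in[N]^{k+h}$. Let $Q_z$ be the law of

$$\big(z_t(I_{t-k-h+1:t})+v_t\big)_{t\in[J]},$$

where the $I_j$ are independent and uniform on $[N]$. Define

$$U=(2+8\Lambda)^{m/2},\qquad V=\prod_{j=1}^{k-1}\big(2+8\kappa^2k^2\rho^{2j}\big)^{m/2}.$$

**Lemma 2.** *Let $G:(\mathbb R^n)^k\to\mathbb R^m$ satisfy $\|G(u)-G(u')\|\le\kappa\sum_{j=1}^k\rho^{k-j}\|u_j-u_j'\|$. For $J\ge k$, let $P$ be the law of $y=(G(w_{t-k+1:t})+v_t)_{t\in[J]}$. Suppose that $\delta>0$ and*

$$N\ge4U,\qquad N^h\ge V\big(8(1+\Lambda)/\delta^2\big)^2.\tag{5}$$

*Then there is a random table $z$, with each entry distributed as $G(w_{1:k})$, such that $\mathbb E\,W_2^2(Q_z,P)\le J\delta^2$.*

*Proof.* The noise is indexed by $\mathcal J=\{2-k,\dots,J\}$. For $S\subseteq\mathcal J$, let $r(S)$ be its number of maximal runs of consecutive integers. Put $Z_S=p(y\mid w_S)/p(y)$.

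**Step (i): Bound the information in $w_S$.** We claim that

$$\mathbb EZ_S^{1/2}\le\big(U^{|S|}V^{r(S)}\big)^{1/2}.\tag{6}$$

Let $R$ be the product of the laws of $w_S$ and $(w_{S^c},y)$. The true joint law has density $Z=p(y\mid w)/p(y\mid w_{S^c})$ with respect to $R$, and $Z_S=\mathbb E_R[Z\mid w_S,y]$. For any conditional density $q(y\mid w_{S^c})$,

$$\mathbb EZ_S^{1/2}=\mathbb E_RZ_S^{3/2}\le\mathbb E_RZ^{3/2}=\mathbb EZ^{1/2}\le\Big(\mathbb E\frac{p(y\mid w)}{q(y\mid w_{S^c})}\Big)^{1/2}.\tag{7}$$

The last step uses Cauchy–Schwarz and $\mathbb E[q(y\mid w_{S^c})/p(y\mid w_{S^c})]=1$.

Fix $w_{S^c}$. Let $\bar s_t$ be the conditional mean of $G(w_{t-k+1:t})$, and let $\Delta_t$ be the deviation from it. Let $j_t=t-\max\{s\in S:s\le t\}$, with $j_t=\infty$ if there is no such $s$. Take $q=\bigotimes_t\mathcal N(\bar s_t,(1+\lambda_t)I_m)$, where

$$\lambda_t=\begin{cases}4\Lambda,&j_t=0,\\4\kappa^2k^2\rho^{2j_t},&0<j_t<k,\\0,&j_t\ge k.\end{cases}$$

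In the last case $\Delta_t=0$. The inequality $\|\Delta+v\|^2\le(1+\lambda)(\|v\|^2+\|\Delta\|^2/\lambda)$ yields

$$\frac{p(y\mid w)}{q(y\mid w_{S^c})}\le e^{\|\Xi\|^2/2}\prod_{t:j_t<k}(1+\lambda_t)^{m/2},\qquad\Xi=\big(\Delta_t/\sqrt{\lambda_t}\big)_{t:j_t<k}.$$

The components of $\Xi$ with $j_t=0$ are jointly $\frac12$-Lipschitz in $w_S$. Each other component changes by at most $\frac1{2k}\sum_{t-k<s\le t}\|w_s-w_s'\|$ when $w_S$ changes, so these are also jointly $\frac12$-Lipschitz. Thus $\Xi$ is centered and $2^{-1/2}$-Lipschitz. For an independent standard Gaussian $\gamma$, (1) gives

$$\mathbb Ee^{\|\Xi\|^2/2}=\mathbb Ee^{\langle\gamma,\Xi\rangle}\le\mathbb Ee^{\|\gamma\|^2/4}=2^{\dim(\Xi)/2}.$$

The last expectation in (7) is therefore at most $\prod_{t:j_t<k}(2+2\lambda_t)^{m/2}$. At most $|S|$ times have $j_t=0$, and each finite positive value of $j_t$ occurs at most $r(S)$ times. This proves (6).

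**Step (ii): Draw a random trellis.** Draw independent labels $\omega_j(i)\sim\mathcal N(0,I_n)$ for $j\in\mathcal J$ and $i\in[N]^{h+1}$. An index sequence $I$ selects the noise $w_j=\omega_j(I_{j-h:j})$. Then $G(w_{t-k+1:t})$ is a function of $k+h$ consecutive indices, which defines $z$.

Generate $y$ from a uniform $I$. Given the labels, $y$ has law $Q_z$, and unconditionally it has law $P$. For an independent copy $I'$, let $\mathsf S=\{j\in\mathcal J:I_{j-h:j}=I'_{j-h:j}\}$.

Each run $[j_1,j_2]$ of $\mathsf S$ forces agreement on $[j_1-h,j_2]$. These extended intervals are disjoint, because the sequences disagree at $j_2+1$ whenever another run follows. Hence

$$\mathbb P(\mathsf S=S)\le N^{-|S|-h\,r(S)}.\tag{8}$$

The density of $Q_z$ at $y$ is the average over $I'$ of the likelihood of the noise selected by $I'$. Given $(I,w,y)$, the labels off the path $I$ are still independent Gaussians, and the law of $\mathsf S$ is unchanged. The conditional mean of that density is therefore $\sum_S\mathbb P(\mathsf S=S)\,p(y\mid w_S)$. By Jensen's inequality and subadditivity of the square root,

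$$\mathbb E\,\mathrm{KL}(Q_z\|P)\le\mathbb E\log\sum_S\mathbb P(\mathsf S=S)Z_S\le2\log\sum_S\mathbb P(\mathsf S=S)^{1/2}\,\mathbb EZ_S^{1/2}.$$

Put $\zeta=(V/N^h)^{1/2}$. By (5), (6) and (8), the last sum is at most

$$\sum_S2^{-|S|}\zeta^{r(S)}\le\prod_B\big(1+2^{-|B|}\zeta\big)\le e^{2J\zeta},$$

where $B$ ranges over the nonempty intervals of $\mathcal J$. Finally, $y$ is a $\sqrt{1+\Lambda}$-Lipschitz function of $(w,v)$. So (2) gives $\mathbb EW_2^2(Q_z,P)\le8(1+\Lambda)J\zeta\le J\delta^2$. ∎

*Proof of Theorem 2.* For a small constant $c_0>0$, set

$$\delta=\frac{c_0\epsilon^2}K,\quad k=\Big\lceil\frac1a\log\frac{\sqrt{m\Lambda}}\delta\Big\rceil,\quad J=\Big\lceil\frac{km\Lambda}{\delta^2}\Big\rceil,\quad t_0=\Big\lfloor\frac{\epsilon T}4\Big\rfloor.$$

Take $N=\lceil4U\rceil$ and the least $h$ satisfying (5). For $c$ large, (4) ensures $T\ge J$, $t_0\ge k$ and $\Lambda\sqrt n\,\rho^{t_0}\le\delta$. Cover the times $t_0+1,\dots,T$ by $F$ consecutive frames of length $J$, with total length $T'=FJ\le2T$.

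**Step (i): Truncate the memory.** Define $G_t(u)=\mathbb E[g(x_t)\mid w_{t-k+1:t}=u]$ by integrating out the earlier noise, and put $G=G_{t_0+T'}$. By (3), $G$ satisfies the hypothesis of Lemma 2.

For $t_0<t\le t_0+T'$, compare $t$ steps started from zero with $t$ steps started from an independent copy of $x_{t_0+T'-t}$. This gives $\|G_t(u)-G(u)\|\le\kappa\rho^t\sqrt{\Lambda n}\le\delta$. By (1), the conditional variances of the coordinates of $g(x_t)$ sum to at most $m\Lambda\rho^{2k}\le\delta^2$. Therefore

$$\mathbb E\|g(x_t)-G(w_{t-k+1:t})\|^2\le2\delta^2.$$

In each frame, replace the noise terms that precede the frame by fresh independent copies, and keep the same $v_t$. The resulting outputs have law $P^{\otimes F}$ and are independent of $x_{t_0}$. The replacement affects fewer than $k$ values of $G$ per frame, each by at most $4m\Lambda$ in mean square. Let $P_x$ be the true law of the $T'$ outputs after $t_0$, given $x_{t_0}=x$. Then

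$$\mathbb E\,W_2^2(P_{x_{t_0}},P^{\otimes F})\le F(4J\delta^2+8km\Lambda)\le12T'\delta^2.$$

Draw the table of Lemma 2 independently, and round its entries to the lattice $(\delta/\sqrt m)\mathbb Z^m$. Call the result $z$. The triangle inequality gives $\mathbb EW_2^2(P_{x_{t_0}},Q_z^{\otimes F})\le36T'\delta^2$. For small $c_0$, Lemma 1 now yields

$$\mathbb E\,\mathrm{KL}(P_{x_{t_0}}\|Q_z^{\otimes F})=O(\delta\sqrt K\,T)\le\epsilon^2T/16.\tag{9}$$

**Step (ii): Mix over tables.** Put a product prior $\pi$ on lattice tables, giving each integer coordinate $i$ probability proportional to $(1+|i|)^{-2}$. The normalizing sum is below 3, and $\mathbb E\|G\|\le\sqrt{\Lambda n}$. Hence

$$\mathbb E\log\frac1{\pi(z)}\le mJN^{k+h}\Big(\log3+2\log\big(2+\sqrt{m\Lambda n}/\delta\big)\Big).\tag{10}$$

Write $E=K\log(K/\epsilon)$. Since $\log N=mK+O(1)$, we have $k\log N=mK^2/a+O(E)$. Also,

$$\log V\le\frac{mk}2\log10+m\sum_{j\ge1}\big(\log(\kappa k)-aj\big)_+\le O(k)+\frac{m\log^2(\kappa k)}{2a}=\frac{mK^2}{2a}+O(E).$$

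Minimality of $h$ gives $h\log N\le\log V+O(E)$. Thus $\log(JN^{k+h})\le\Phi+O(E)$, and (4) makes (10) at most $\epsilon^2T/16$.

The mixture $\bar Q=\sum_z\pi(z)Q_z^{\otimes F}$ depends on neither the system nor $n$. Since $\bar Q\ge\pi(z)Q_z^{\otimes F}$, bounds (9) and (10) give

$$\mathbb E\,\mathrm{KL}(P_{x_{t_0}}\|\bar Q)\le\epsilon^2T/8.\tag{11}$$

**Step (iii): Predict.** For $t\le t_0$, predict zero. Afterwards, minimize the expected loss under $\bar Q(\cdot\mid y_{t_0+1:t-1})$ to within $\epsilon/4$. Choosing from a countable dense set makes this rule measurable.

Let $d_t$ be the expected relative entropy of the true law of $y_t$ given $y_{1:t-1}$ with respect to this predictive law. The law of the future given $y_{1:t_0}$ is a mixture of the $P_x$. So convexity, the chain rule and (11) give $\sum_{t_0<t\le T}d_t\le\epsilon^2T/8$. By Pinsker's inequality, the excess loss at time $t>t_0$ is at most $\epsilon/4+\sqrt{2d_t}$. Averaging gives $\mathrm{Risk}\le t_0/T+\epsilon/4+\epsilon/2\le\epsilon$. ∎

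## IV. Systems That Need Long Prompts

The hard system is a delay line of random bits. Its sensor uses a long string of these bits as an address in an unknown table, and displays the address in the binary digits of past and future outputs. The table entry is displayed under a one-time pad, which later determines the sign of an output. A filter that knows the table can predict that sign. A learner meeting the address for the first time cannot.

### A. Construction

In this section, $k$ is the largest integer with $C\rho^k\ge2^{\sqrt k}$. Thus $k\le K/a$ and $k=K/a-O(\sqrt K)$. Set

$$b=\lfloor\sqrt{k/2}\rfloor,\qquad q_j=\lfloor(k-j)\log_2(1/\rho)\rfloor\quad(j\in[k]),\qquad q=q_1.$$

For $i\in[q]$, let $j_i=\max\{j:q_j\ge i\}$.

**Dynamics.** The state is $x=(x^0,\dots,x^k)$ with $x^j\in\mathbb R^D$, and

$$(Ax)^0=0,\qquad(Ax)^1=C\rho\,x^0,\qquad(Ax)^j=\rho\,x^{j-1}\quad(j\ge2).$$

Then $\|A^t\|\le C\rho^t$, and $A$ is strictly upper triangular when the blocks are listed in reverse order. We call $x^j_{s+j}$ *packet $s$ at age $j$*. For $s\ge1$ and $j\in[k]$,

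$$x^j_{s+j}=C\rho^jw_s^0+e_{s,j},\tag{12}$$

where $e_{s,j}$ is centered Gaussian with coordinate variances at most $1/(1-\rho^2)$. Each coordinate of each packet is driven by its own noise variables.

The *bits* of a packet are the signs of its coordinates, with $\operatorname{sign}0=1$. They consist of:

- live bits, indexed by $(r,i)\in[m]\times[q]$;
- stored bits, indexed by $(r,j,i)$ with $r\in[m]$, $j\in[k]$, $i\in[q_j]$;
- three pad bits $p,p',p''$;
- $\lceil\log_2(8k)\rceil$ flag bits.

Hence $D=O(k^2)$ and the state dimension is $O(K^3)$. A packet is *flagged* if all its flag bits are $+1$. For a state $x$, let $j^*$ be the least age in $[k]$ of a flagged packet, or $\infty$ if there is none. Write $p[j]$ for the bit $p$ at age $j$, and likewise for $p'$ and $p''$.

If $j^*\le b$, the *address* $X$ of the state consists of the stored bits at age $j^*$ and the live bits at ages $j^*+1,\dots,j^*+k-b$. Its length $\nu$ satisfies

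$$\nu\log2=m\Big((k-b)q+\sum_jq_j\Big)\log2=\tfrac32mak^2-O(k^{3/2})=\Phi-O(K^{3/2}).\tag{13}$$

**Sensor.** The family is indexed by tables $\theta:[b^2]\times\{\pm1\}^\nu\to\{\pm1\}$. Output coordinate $r$ is built from the following $\pm1$ digits, listed from least to most significant. A digit of *depth* $d$ depends only on bits of ages $1,\dots,d$.

| Digits | Value | Depth |
|---|---|---|
| Flag digit | $+1$ exactly when $j^*=1$ | $k$ |
| Two relay digits | $p[k]\,p'[1]$ and $p'[k]\,p''[1]$ | $k$ |
| Table digits $i=1,\dots,b$ | $\theta(l,X)\,p[j^*+l]$ with $l=(j^*-1)b+i$ if $j^*\le b$; otherwise $+1$ | $k$ |
| Data digits $i=1,\dots,q$ | stored bit $(r,j^*,i)$ at age $j^*$ if $j^*\le j_i$; otherwise live bit $(r,i)$ at age 1 | $j_i$ |
| Top digit | $p''[2]$ | $2$ |

The table digits are well defined because $b+b^2\le k$. Give the first $b+q+3$ digits the weights $k,2k,4k,\dots$, and give the top digit the weight $H=k2^{b+q+5}$. The lower weights sum to less than $H/4$. Distinct digit strings have weighted sums at least $2k$ apart.

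Define the cutoffs

$$\chi_d(x)=\min\Big\{1,\ \min_{j\in[d],\,i\in[D]}\frac{k^6|x^j_i|}{C\rho^j}\Big\}.$$

Coordinate $r$ of $g_\theta(x)$ is the sum, over its digits, of weight times digit times $\chi_{\text{depth}}(x)$. In particular, $g_\theta(0)=0$.

The function $\chi_d$ is Lipschitz with constant $k^6/(C\rho^d)$. Its product with a digit of depth $d$ has the same constant, since any segment along which that digit changes contains a zero of $\chi_d$. Because $2^{q_j}\le\rho^{j-k}$, a digit of depth $d$ has weight at most $32k2^b\rho^{d-k-1}$. Summing over the $O(k)$ digits bounds the Lipschitz constant of $g_\theta$ by

$$O\big(k^82^b/(C\rho^k)\big)=O\big(k^82^{b-\sqrt k}\big)=o(1).$$

For large $C$ this is at most $L_g$, so the family lies in $\mathfrak S(cK^3,C)$.

### B. Proof of the Lower Bound

*Proof of Theorem 1.* Draw the target's table $\theta$ uniformly. In case (a), the sources have independent tables. In case (b), they share $\theta$, and it suffices to bound the average over $\theta$. Fix $t$ with $5k<t\le T$.

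For $l\in[b^2]$, put $\sigma_l=t-2k+l$. Let $X_l$ be the address formed from the stored bits of packet $\sigma_l$ and the live bits of the $k-b$ preceding packets. These bits are read from the signs of the initial values $w_s^0$.

**Step (i): Exclude errors and repeated addresses.** Let $\mathcal G$ be the event that:

1. for $s\in[t-5k,t-1]$, all coordinates of $w_s^0$ have magnitude at least $2k^{-6}$, and $\|e_{s,j}\|_\infty\le k$ for all $j\in[k]$;
2. $\|v_u\|_\infty<k$ for $u\in[t-4k,t]$;
3. no $X_l$ is the address of a target state before time $t-3k$ or, in case (b), of a source state.

The first two conditions fail with probability $O(k^{-3})$. Each $X_l$ is uniform and involves only packets born after time $t-3k$, so it is independent of the states in condition 3. That condition fails with probability at most $b^2T2^{-\nu}$ in case (a) and $b^2(M+1)T2^{-\nu}$ in case (b). By (13), a large enough $c$ gives $\mathbb P(\mathcal G^c)=o(1)$, uniformly in $t$.

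For large $C$ we have $k^{-6}C\rho^k\ge k$. On $\mathcal G$, (12) then shows that the packets in condition 1 keep their initial signs, and that every cutoff equals 1 during $[t-4k,t]$. Rounding each output to the nearest weighted digit sum therefore recovers all digits at those times. If $\psi$ denotes the bit $p''$ of packet $t-2$, then on $\mathcal G$,

$$\|y_t-\psi H\mathbf 1\|_\infty\le H/3,\qquad\mathrm{sat}(y_t)=\psi\mathbf 1.\tag{14}$$

Let $\mathcal F_l$ be the event that, according to the decoded flag digits, $\sigma_l$ is the only flagged packet in $[t-4k,t-2]$. These events are disjoint and determined by $y_{1:t-1}$. Let $\mathcal F$ be their union. Packets are initially flagged independently, with probability between $1/(16k)$ and $1/(8k)$. Hence

$$\mathbb P(\mathcal F\cap\mathcal G)\ge\frac{b^2}{16k}\Big(1-\frac{4k}{8k}\Big)-o(1)=\frac1{64}-o(1).\tag{15}$$

**Step (ii): A filter that knows $\theta$ predicts $\psi$.** Work on $\mathcal F_l\cap\mathcal G$. At times $\sigma_l-k+b+1,\dots,\sigma_l$ we have $j^*=\infty$, so the data digits display the live bits of $X_l$. At time $\sigma_l+j$, for $j\in[k]$, we have $j^*=j$, so they display the stored bits $(r,j,i)$ for all $r\in[m]$ and $i\in[q_j]$. Since $\sigma_l+k<t$, the past outputs reveal $X_l$.

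Write $p$ for the first pad bit of packet $t-2k$ and $p'$ for the second pad bit of packet $t-k-1$. The past outputs also reveal

$$\theta(l,X_l)\,p\ \text{ at time }\sigma_l+\lceil l/b\rceil,\qquad pp'\ \text{ at time }t-k,\qquad p'\psi\ \text{ at time }t-1.\tag{16}$$

The product of these three digits is $\theta(l,X_l)\psi$.

Consider a comparator that knows $\theta$. On $\mathcal F$, it computes $\hat\psi$ from the decoded digits in this way and predicts $\hat\psi H\mathbf 1$. Elsewhere it copies the learner. By (14), its loss on $\mathcal F\cap\mathcal G$ is zero. Given $\theta$, the source data are independent of the target trajectory, so the comparator's risk is at least that of the optimal filter.

**Step (iii): The learner cannot predict $\psi$.** Fix $l$. Negate the entry $\theta(l,X_l)$ and all noise variables driving the three packet coordinates that carry $p$, $p'$ and $\psi$. Since $X_l$ involves neither pad bits nor $\theta$, this map is a measure-preserving involution. It preserves all addresses, flags and cutoffs, and it preserves $\mathcal G$.

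On $\mathcal F_l\cap\mathcal G$, it also preserves everything the learner has seen:

- The changed entry is not used by the sources or before time $t-3k$, by condition 3.
- During $[t-3k,t-1]$, the only flagged packet that can have an age in $[k]$ is $\sigma_l$. So the changed entry and the three pad bits enter $y_{1:t-1}$ only through the digits in (16).
- Each product in (16) has both of its factors negated.

The involution therefore preserves $\mathcal F_l\cap\mathcal G$, fixes $\hat y_t$ there, and reverses $\psi$. By (14) and the triangle inequality, the learner's losses at two paired outcomes sum to at least 1.

Summing over $l$ and comparing with Step (ii), the excess loss at time $t$ is at least

$$\tfrac12\mathbb P(\mathcal F\cap\mathcal G)-\mathbb P(\mathcal G^c)\ge\tfrac1{128}-o(1)\ge\tfrac1{150}.$$

Since $T\ge10k$, this covers at least half of the times. The remaining summands are nonnegative, so $\mathrm{Risk}\ge1/300$. ∎

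**Remark 1.** For the unclipped loss $\|y-\hat y\|$ used in the experiments of [1], Theorem 1 holds with $1/300$ replaced by $C^{1-o(1)}$. On $\mathcal F\cap\mathcal G$, (14) bounds the comparator's loss by $\sqrt mH/3$, while the learner's loss averages at least $2\sqrt mH/3$ over each pair. On $\mathcal F\setminus\mathcal G$, the comparator's loss is at most $3\sqrt mH+\|v_t\|$. The excess is thus $\Omega(H)$, and $H\ge2^q=C^{1-o(1)}$.

### C. Dependence on the State Dimension

A prompt of length proportional to $\log n$ is needed even without overshoot, because the norm of the state can act as a clock.

**Proposition 1.** *For large $n$ and $1\le T\le\log n/(10a)$, there is a distribution on $\mathfrak S(n,1)$ under which every learner has $\mathrm{Risk}\ge1/3$ for the loss $\ell_0$, for every $M$.*

*Proof.* Take $f(x)=\rho x$ and $r_t=(n\sum_{j=0}^{t-1}\rho^{2j})^{1/2}$, with $r_0=0$. For $t\in[T]$ and large $n$,

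$$r_t-r_{t-1}\ge\tfrac12\sqrt{n(1-\rho^2)}\,\rho^{2t}\ge2n^{1/4}.$$

With independent uniform signs $\theta_t$, set

$$g(x)=\frac{L_g}{\sqrt m}\,\mathbf 1\sum_{t=1}^T\theta_t\Big(n^{1/4}-\big|\|x\|-r_t\big|\Big)_+.$$

At most one summand is nonzero at any point, so $g$ is $L_g$-Lipschitz, and $g(0)=0$. By (1), with probability $1-o(1)$ we have $|\|x_t\|-r_t|\le n^{1/4}/2$ and $\|v_t\|_\infty\le n^{1/5}$ for all $t\in[T]$. This event is independent of $\theta$. On it, $\mathrm{sat}(y_t)=\theta_t\mathbf 1$ and $y_{1:t-1}$ does not depend on $\theta_t$. The optimal filter therefore has risk $o(1)$, and the learner has risk at least $1/2-o(1)$. ∎

## V. Conclusion

For stable nonlinear systems with Gaussian noise, and with the other parameters fixed, the worst-case prompt length needed to approach the optimal filter is quasi-polynomial in the overshoot. Its logarithm is asymptotic to $3m\log^2C/(2\log(1/\rho))$ over the range of state dimensions in Corollary 1. Longer prompts do overcome overshoot, as suggested in [1], but no number of source systems makes polynomially long prompts sufficient.

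Our hard systems have nonlinear sensors, so the lower bound does not apply to the linear-output ensemble tested in [1]. We also leave open the sharp dependence on $\rho$ when $\rho\to1$ with $C$ fixed, and whether a trained transformer attains Theorem 2.
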